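# Simulated Annealing at a Polynomial Rate with Quasi-Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest algorithm for gradient-free optimization measures the objective at a perturbed point, multiplies the result by the perturbation, and takes a small step. Chen, Devraj, Bernstein and Meyn suggested, on the evidence of a numerical example, that a deterministic probing signal can make this recursion act like simulated annealing. This paper proves that it can, and that the logarithmic cooling required by annealing is then unnecessary. The algorithm and its gain are left unchanged. Only the probing signal is designed, and it does not depend on the objective.

The setting is a torus or a box of dimension $d\ge2$, and the results are these:

(i) One bounded probing signal makes the empirical distribution of the iterates follow the Gibbs distribution while the inverse temperature grows as a power of time. This holds from every initial condition, for every Lipschitz objective that is not a function of a single linear form, and with noisy measurements.

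(ii) The average gap to the *global* minimum is therefore $O(n^{-\gamma}\log n)$. The exponent $\gamma>0$ is small, but depends only on the dimension and the gain exponent. The same holds for gradient descent with a perturbed argument, for generic smooth objectives.

(iii) Both follow from a universality theorem. The recursion is linear in the measurements, yet probing alone makes it reproduce, at polynomial cost, the mean flow of an algorithm that applies an arbitrary Lipschitz nonlinearity to two measurements.

AMS-MSC: 62L20, 90C26, 93B05

## 1 Introduction

The goal is to minimize a function $L$ on $\mathbb R^d$ from measurements of its values, using the recursion

$$
\theta_{n+1}=\theta_n-a_n\,\xi_n\,[L(\theta_n+\xi_n)+W_n],\qquad a_n=\frac{g}{(1+n)^\rho}. \tag{1}
$$

Here $\{\xi_n\}$ is the *probing signal* and $\{W_n\}$ is measurement noise. With i.i.d. probing, (1) is a form of Spall's one-measurement algorithm [20]. With deterministic probing it is an instance of quasi-stochastic approximation (QSA). Specifically, it is the Euler form of algorithm qSGD #1 of [2], with identity matrix gain and with the probing amplitude absorbed into $\xi_n$ and $g$.

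In Section 4 of [2] this algorithm is tuned by hand on an objective with four wells. The iterates leave the local minima, and their average is nearly optimal. The authors take this as a sign that probing can play the role of annealing. Their theory does not address this possibility, since it assumes that the mean flow has a globally stable equilibrium.

There is good reason for doubt. The mean vector field of (1) is a convolution of $L$, and so is linear in $L$. Locating a global minimum requires comparisons, and (1) has no acceptance test, no threshold, and no record of past values. Proposition 4.3 below shows that no nonzero mean vector field can serve all objectives.

We show that the recursion can anneal nonetheless. The missing nonlinearity is extracted from the unknown objective itself.

### Contributions

**1.** Theorem 3.1 provides a probing signal under which the iterates follow the Gibbs distribution, proportional to $e^{-\beta L}$, for any schedule with $\beta$ at most of order $n^\gamma$. With constant gain the signal can be periodic (Theorem 3.2). The number of measurements is polynomial in $\beta$, whatever the barriers between local minima.

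**2.** Theorem 3.4 shows that (1) can follow, up to a change of time scale, any ODE of the form

$$
\tfrac{d}{dt}\vartheta=\bar f_L(\vartheta),\qquad \bar f_L(\theta):=\int F\big(v,L(\theta),L(\theta+v)\big)\,dv, \tag{2}
$$

where $F$ is a Lipschitz function chosen by the designer. The cost is polynomial in the inverse accuracy and in the Lipschitz constant of $F$.

**3.** Polynomial rates for global optimization follow, both for (1) and for perturbed gradient descent. We also show that no bound of this kind holds for the last iterate, and that the exponent cannot exceed $1/d$.

These results concern what probing alone can achieve. The exponent we obtain is far below $1/d$, which grid search attains with exact measurements by storing its best point. We make no claim of practical efficiency.

### Literature review

**1. QSA and extremum seeking.** Lauand and Meyn obtained faster local rates than those of [2], and introduced state-dependent probing to secure global stability [12, 13, 14]. They report good behavior on multimodal benchmarks, but do not prove that the global minimum is selected.

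The closest theorem is that of Tan, Nešić, Mareels and Astolfi [21]. It gives global extremum seeking for a scalar parameter using a sinusoid of decreasing amplitude, under a condition on the bifurcation diagram of the averaged objective. Schemes for general objectives place a global search routine, with its memory, inside the loop [10]. To our knowledge, no global guarantee was known for (1) with deterministic probing and a general multimodal objective.

**2. Annealing.** Classical annealing can freeze in a local minimum if the inverse temperature grows faster than a multiple of $\log n$ [7, 8]. Stochastic approximation versions [5, 16] give convergence in probability, also under slow cooling. Gerber and Bornn [6] derandomize annealing, but keep its acceptance test. Engquist, Ren and Yang [4] obtain algebraic rates by making the noise level a nonlinear function of the measured objective. Neither device is present in (1).

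**3. Geometric control.** Commutators and conjugations of flows are classical tools [9], and Lie brackets were used to analyze extremum seeking in [3]. Steering a family of systems with a single input is the subject of ensemble control [1, 15]. From that field we borrow the idea of producing sinusoids of an unknown parameter by conjugation and then summing a Fourier series [19]. Sampling by changing the speed of a linear flow is also known [17].

The new step is to generate a high-frequency carrier from the unknown objective, and then modulate it by the objective. This yields arbitrary nonlinearities using a bounded number of nested operations, which is why the cost is polynomial.

**Organization.** Section 2 introduces the two main ideas through examples. Section 3 states the main results and outlines the proofs. Section 4 applies them to optimization, and Section 5 lists open problems. Complete proofs are in the appendices.

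## 2 Simple Examples

Throughout, $L$ is $2\pi$-periodic in each coordinate. We write $\mathbb T=\mathbb R^d/2\pi\mathbb Z^d$, and integrals over $\mathbb T$ use the uniform probability measure. The Gibbs distribution $\pi_\beta$ has density $p_\beta=e^{-\beta L}/\int e^{-\beta L}$.

### 2.1 A flow that ignores barriers

Let $\omega\in\mathbb R^d$ have rationally independent entries, and consider

$$
\tfrac{d}{dt}\vartheta=\omega\int e^{\beta[L(\vartheta)-L(\vartheta+v)]}\,dv=\frac{\omega}{p_\beta(\vartheta)}. \tag{3}
$$

A solution travels along a line that is equidistributed on $\mathbb T$. The time it spends per unit length is proportional to $p_\beta$. Its long-run distribution is therefore $\pi_\beta$, from every initial condition. Barriers cause no delay, because the flow is fastest where $L$ is largest.

This ODE has the form (2). It is not linear in $L$, so it is not a mean flow of (1).

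### 2.2 A nonlinearity from linear operations

Take $d=2$ and $L(x,y)=A\sin x+\sin y$, with $A$ unknown. Averaging measurements against sinusoids isolates either term. The recursion can thus follow either of the vector fields $(0,A\sin x)$ and $(0,\sin y)$, forward or backward in time.

Follow the first for time $\lambda$, the second for a short time $t$, and then the first for time $-\lambda$. The net displacement is

$$
t\,\big(0,\ \sin(y+\lambda A\sin x)\big)+O(t^2).
$$

The unknown $A$ now appears inside a sinusoid. The new vector field also oscillates in $x$ at frequencies up to about $\lambda|A|$, and the time needed to produce it is only linear in $\lambda$.

## 3 Main Results

### 3.1 Assumptions

Let $\hat L(k)$, $k\in\mathbb Z^d$, denote the Fourier coefficients of $L$.

**(A1)** The dimension is $d\ge2$, and the gain in (1) has $g>0$ and $0<\rho<1$.

**(A2)** $L$ is periodic and Lipschitz, and $\hat L(k)\hat L(m)\neq0$ for some linearly independent $k,m$.

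**(A3)** $\{W_n\}$ is a martingale difference sequence with $\sup_n\mathsf E[W_n^2]<\infty$.

The Fourier condition excludes only functions of a single linear form $k\cdot\theta$. In particular, it holds whenever $L$ has an isolated minimizer. Some condition is needed for sampling, since the noise-free recursion does not move when $L\equiv0$.

An objective on the box $[0,\pi]^d$ is made periodic by reflecting it across the faces. Iterates are folded back into the box by the same reflections.

For an integer $N\ge2$, let $\mathcal L_N$ be the set of periodic functions that are $N$-Lipschitz and bounded by $N$. Let $\mathcal L_N^\circ$ consist of those $L\in\mathcal L_N$ for which there are independent $k,m$ with

$$
|k|,|m|\le N,\qquad |\hat L(k)|,|\hat L(m)|\ge 1/N.
$$

Any $L$ satisfying (A2) belongs to $\mathcal L_N^\circ$ for all large $N$.

### 3.2 Main results

Probing signals take values in $\Omega=[-3\pi,3\pi]^d$. *Epoch* $j$ is the set of times $2^j\le n<2^{j+1}$, and $\mu_j$ is the empirical distribution on $\mathbb T$ of the iterates in that epoch. The distance $\|\mu-\pi\|$ is the supremum of $|\mu(\varphi)-\pi(\varphi)|$ over 1-Lipschitz functions with $|\varphi|\le1$.

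**Theorem 3.1 (Polynomial cooling).** *Under (A1) there are constants $\gamma=\gamma(d,\rho)\in(0,1)$ and $C=C(d,g,\rho)$ with the following property. For any schedule $0\le\beta_j\le2^{\gamma j}$ there is a deterministic probing signal in $\Omega$ such that:*

*(i) Without noise, for every $N_0$, every $L\in\mathcal L^\circ_{N_0}$ and every $\theta_0$,*

$$
\|\mu_j-\pi_{\beta_j}\|\le CN_0\,2^{-\gamma j},\qquad j\ge0.
$$

*(ii) Under (A2) and (A3), for every $\theta_0$, $\ \|\mu_j-\pi_{\beta_j}\|=O(2^{-\gamma j})$ almost surely.*

**Theorem 3.2 (Periodic probing).** *For $d\ge2$ there is $C=C(d)$ with the following property. For each $N\ge2$ and $0\le\beta\le N$, there are a constant gain, a periodic probing signal in $\Omega$, and a horizon $n\le N^C$, such that without noise the empirical distribution of $\theta_0,\dots,\theta_{n-1}$ is within $C/N$ of $\pi_\beta$. This holds for every $L\in\mathcal L_N^\circ$ and every $\theta_0$.*

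To state the universality theorem we must say what it means for probing to implement a map. A *rule* $\Phi$ assigns to each $L\in\mathcal L_N$ a map $\Phi_L:\mathbb R^d\to\mathbb R^d$. Write $L^s=L(\,\cdot+s)$.

**Definition 3.3.** The rule $\Phi$ is *realized with error $\eta$ at cost $M$* if, for every $s\in\mathbb T$ and every gain sequence with $0<a_i\le1/M$ and $\sum a_i=\infty$, there is a finite word $\xi_0,\dots,\xi_{r-1}$ in $\Omega$ with two properties:

(a) $\sum_{i<r}a_i\le M$.

(b) For every $L\in\mathcal L_N$, every $\theta_0$, and all disturbances $\Delta_0,\dots,\Delta_{r-1}$ whose sums over intervals have norm at most $1/M$, the recursion

$$
\theta_{i+1}=\theta_i-a_i\xi_iL(\theta_i+\xi_i)+\Delta_i
$$

satisfies $|\theta_r-\Phi_{L^s}(\theta_0)|\le\eta$.

The word is chosen before $L$ and $\theta_0$. The shift $s$ is included only for use in the proofs. Note that the property is preserved when $M$ is increased.

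**Theorem 3.4 (Universality).** *Let $d\ge2$, and let $c,p$ be positive integers. There are integers $q\ge p$ and $C$, depending only on $c,p,d$, for which the following holds.*

*Let $N\ge2$, and let $F:\mathbb T\times[-N,N]^2\to\mathbb R^d$ be $N^c$-Lipschitz and bounded by $N^c$. Then, with $t=N^{-q}$, the rule*

$$
\theta\mapsto\theta+t\,\kappa(L)\,\bar f_L(\theta)
$$

*is realized with error $tN^{-p}$ at cost $N^C$. The scalar $\kappa(L)$ does not depend on $\theta$, and*

$$
0\le\kappa(L)\le N^2(2N+1)^d\ \text{ on }\mathcal L_N,\qquad \kappa(L)\ge\frac1{2N^2}\ \text{ on }\mathcal L^\circ_N. \tag{4}
$$

### 3.3 Proof outline

The recursion can follow any vector field obtained by convolving $L$ with a trigonometric polynomial. The fields that it can follow at polynomial cost are closed under sums, Lie brackets and suitable changes of variables. This is shown in Appendix A.

Appendix B applies these operations in three steps.

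1. A shear, as in Section 2.2, turns two Fourier modes of $L$ into high-frequency *carriers* proportional to $e^{\mathrm iK\cdot\theta}$. Their amplitudes are unknown, but their total energy $\kappa(L)$ is bounded below.
2. Let $P$ be any smoothed linear combination of measurements. A displacement of length $P(\theta)/|K|$ along $K$ hardly moves $\theta$, yet multiplies the carrier by approximately $e^{\mathrm iP(\theta)}$.
3. A bracket with the conjugate carrier removes the oscillation and leaves $e^{\mathrm iP(\theta)}$.

A Fourier series for $F$ then gives Theorem 3.4. Theorems 3.1 and 3.2 follow on applying it to a truncated version of (3).

## 4 Global Optimization

### 4.1 Gradient-free optimization

Let $L^*=\min L$.

**Corollary 4.1.** *Assume (A1)–(A3), and use the probing signal of Theorem 3.1 with $\beta_j=2^{\gamma j}$. Then, from every initial condition, almost surely,*

$$
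\frac1n\sum_{i<n}[L(\theta_i)-L^*]=O(n^{-\gamma}\log n). \tag{5}
$$

*The same bound holds at the measurement points $\theta_i+\xi_i$. Without noise it is uniform over $\theta_0$ and over each class $\mathcal L^\circ_{N_0}$.*

*If $L$ is the reflection of an objective on a box with a unique minimizer, then the Ruppert–Polyak average of the folded iterates converges to that minimizer.*

The last assertion is the behavior seen in the experiment of [2]: the iterates keep fluctuating, while their average approaches the global minimizer.

### 4.2 Gradient descent

When gradients are available, one can use instead

$$
\theta_{n+1}=\theta_n-a_n\nabla L(\theta_n+\xi_n). \tag{6}
$$

This recursion never observes a value of $L$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and let $\mathbf 1$ be their sum.

**Theorem 4.2.** *Under (A1) there are $\gamma=\gamma(d,\rho)>0$ and a deterministic probing signal in $\Omega$ with the following property. Let $L$ be periodic with Lipschitz gradient, and suppose that $\hat L$ is nonzero at $\mathbf e_1,\dots,\mathbf e_d$ and $\mathbf 1$. Then the iterates (6) satisfy (5), uniformly in $\theta_0$.*

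### 4.3 Limits

**Proposition 4.3.** *Consider (1) under (A1), without noise, and with any bounded probing signal.*

*(i) For each $n$ and each continuous periodic $L$, there is an initial condition for which $\theta_n$ maximizes $L$.*

*(ii) There is $c_d>0$ such that, for each $n$ and $\theta_0$, some $L\in\mathcal L_8^\circ$ has $L(\theta_i)-L^*\ge c_dn^{-1/d}$ for all $i<n$.*

*(iii) Suppose there is a probability measure $\varpi$ such that, for each $\delta>0$, the empirical distribution of $\{\xi_i:n\le i<n+\delta/a_n\}$ converges weakly to $\varpi$. Define the mean vector field $b_L(\theta)=-\int\xi L(\theta+\xi)\,\varpi(d\xi)$. Then either $b_L\equiv0$ for every periodic Lipschitz $L$, or there is such an $L$, with a unique minimizer, for which the left side of (5) fails to vanish from every initial condition.*

By (i), a bound that is uniform in $\theta_0$ cannot hold for the last iterate. By (ii), a uniform rate can be no better than polynomial. The hypothesis of (iii) holds for mixtures of sinusoids, and almost surely for bounded i.i.d. probing. First-order averaging therefore cannot account for Corollary 4.1.

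## 5 Conclusions

Probing can turn the one-measurement recursion into a global optimizer, with a cooling schedule exponentially faster than classical annealing allows. Three questions are left open.

- *What is the best exponent?* The construction gives $\gamma>0$, while Proposition 4.3 gives $\gamma\le1/d$.
- *Can simple signals do the same?* Ours are long and highly structured, with long rests between bursts of activity. The results do not explain the success of a few hand-tuned sinusoids.
- *What happens without periodicity?* The proof uses it both to reverse flows and to isolate Fourier modes. Coercive objectives on $\mathbb R^d$ are covered only after restriction to a box. Dimension one is not covered.

# Appendices

Appendix A develops the operations on probing words. Appendix B proves Theorem 3.4, and Appendix C proves the remaining results.

## A A Calculus of Probing Words

Rules come in families, indexed by $N\ge2$ and by further parameters such as frequencies and times. A quantity is *polynomial* if its size is at most $N^C$, with $C$ independent of $N$, of $L\in\mathcal L_N$, and of these parameters. The exponent may depend on $d$ and on exponents already fixed. The following definitions are uniform in the same sense. The subscript $L$ is often dropped.

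- A vector field rule is *tame* if it is smooth and periodic, and its derivatives of each order, including order zero, are polynomial. A map $S$ is tame if $S-\mathrm{id}$ is tame.
- A rule is *feasible* if, for every $p$, it is realized with error $N^{-p}$ at polynomial cost. The exponent of the cost may depend on $p$.
- A tame field $X$ is *available* if there is $b$ such that, for every sufficiently large integer $q$, the maps $\mathrm{id}+tX$ with $|t|\le N^{-q}$ are realized with error $N^{b-3q/2}$ at polynomial cost. The exponent of the cost may depend on $q$, but $b$ may not.

A complex field is available if its real and imaginary parts are. We write $e^{tX}$ for the flow of a real field and $\partial$ for the Jacobian, and set

$$
[X,Y]=\partial Y\,X-\partial X\,Y,\qquad S^*X=(\partial S)^{-1}X\circ S.
$$

Both operations extend linearly to complex fields.

Words can be concatenated. If $\Phi^l$ is realized with error $\eta_l$ at cost $M_l$ for $1\le l\le R$, then $\Phi^R\circ\dots\circ\Phi^1$ is realized at cost $\sum M_l$. By telescoping, the error is at most

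$$
\sum_{l=1}^R\eta_l\,\sup_L\operatorname{Lip}\big(\Phi^R_L\circ\dots\circ\Phi^{l+1}_L\big). \tag{7}
$$

This bound involves only the Lipschitz constants of the ideal maps. No stability property of the words themselves is required.

Call a scalar or vector rule *linear* if it has the form $\int h(v)L(\theta+v)\,dv$, where $h$ is a trigonometric polynomial whose degree and coefficients are polynomial. The basic example, for polynomial $|k|$, is the Fourier mode

$$
L_k(\theta):=\hat L(k)e^{\mathrm ik\cdot\theta}=\int e^{-\mathrm ik\cdot v}L(\theta+v)\,dv.
$$

**Lemma A.1.** *Linear vector fields are available.*

*Proof.* Tameness is clear. We may take $h$ real. We may also take $s=0$ in Definition 3.3, since a shift only translates $h$. Let $\Lambda\ge1$ be a polynomial bound on $h$ and on its Lipschitz constant, and let $|t|\le N^{-q}$.

Replace the integral by an average over a regular grid of $N^{qd}$ points in $[-\pi,\pi)^d$. This changes $tX$ by $O(\Lambda N^{1-2q})$.

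For a grid point $v$, the $2^d$ probes $v+2\pi z$, $z\in\{-1,1\}^d$, lie in $\Omega$ and all return the measurement $L(\theta+v)$. Their convex hull contains the unit ball, and hence contains $-\operatorname{sign}(t)h(v)/\Lambda$. The discretized version of $tX(\theta)$ can therefore be written

$$
-\sum_{l=1}^R\tau_l\,\xi^lL(\theta+\xi^l),\qquad \tau_l\ge0,\quad\sum_l\tau_l=|t|\Lambda,\quad R=2^dN^{qd}.
$$

Set $M=RN^{2q}$. For each $l$ in turn, repeat the probe $\xi^l$ until the gains spent on it total at least $\tau_l$. The overshoots sum to at most $R/M=N^{-2q}$. The total gain is thus at most $2\Lambda N^{-q}$, which is less than $M$ for large $q$.

The iterates stay within $O(\Lambda N^{1-q})$ of $\theta_0$. Replacing them by $\theta_0$ inside $L$ changes the final point by $O(\Lambda^2N^{2-2q})$. The overshoots and the disturbances contribute $O(N^{1-2q})$. The total error is at most $N^{b-2q}$, with $b$ independent of $q$. ∎

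**Lemma A.2.** *Let $X$ be real and available, and let $T$ be polynomial. If the maps $e^{tX}$, $|t|\le T$, have polynomial Lipschitz constants, then they are feasible.*

*Proof.* Choose an integer $c$ with $T\le N^c$. Divide the time $t$ into $R=N^{q+c}$ equal steps $h$, so that $|h|\le N^{-q}$. By tameness, $e^{hX}$ is within $N^{b'}h^2$ of $\mathrm{id}+hX$ for some $b'$. It is therefore realized with error $N^{b''-3q/2}$.

By (7), $e^{tX}$ is realized at polynomial cost with error $N^{C-q/2}$, where $C$ does not depend on $q$. Take $q$ large. ∎

**Lemma A.3.** *The following fields are available:*

*(i) A sum of polynomially many available fields, with polynomial coefficients that do not depend on $L$.*

*(ii) The Fourier component $\int e^{-\mathrm iK\cdot s}X_L(\theta+s)\,ds$, if $X$ is available, $X_{L^s}=X_L(\,\cdot+s)$, and $K\in\mathbb Z^d$ is polynomial.*

*(iii) The bracket of two available fields.*

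*(iv) $S^*X$, if $X$ is available and both $S$ and $S^{-1}$ are tame and feasible.*

*Proof.* Tameness is preserved in each case. By taking real and imaginary parts, we may work with real fields and real weights. Let $|t|\le N^{-q}$ with $q$ large. Each short flow used below then has a bounded Lipschitz constant, and is feasible by Lemma A.2.

(i) Let the sum be $\sum_{l\le R}c_lX^l$. The composition of the flows $e^{tc_lX^l}$ differs from $\mathrm{id}+t\sum c_lX^l$ by at most $N^bt^2$. Here $b$ depends only on the bounds for $\sum|c_l|$ and for the $C^1$ norms. For large $q$, every partial composition is 3-Lipschitz. Realize each factor with error $N^{-2q}/R$ and apply (7).

(ii) By Definition 3.3, the rules $L\mapsto X_{L^s}$ are available uniformly in $s$. Replace the integral by an average over a regular grid of $N^{qd}$ shifts. After multiplication by $t$, the error is at most $N^{b-2q}$. Now argue as in (i). The number of terms depends on $q$, but the absolute weights sum to at most one, so $b$ does not.

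(iii) For $t=h^2\ge0$, Taylor's theorem gives

$$
e^{-hY}\circ e^{-hX}\circ e^{hY}\circ e^{hX}=\mathrm{id}+t[X,Y]+O(N^b|h|^3).
$$

Indeed, the third derivative in $h$ is a polynomial expression in derivatives of the fields and of the four flows. These are polynomial once $|h|$ times the Lipschitz constants of $X$ and $Y$ is at most one. The left side is feasible by (7), and $|h|^3\le N^{-3q/2}$. For $t<0$, exchange $X$ and $Y$.

(iv) The flow of $S^*X$ is $S^{-1}\circ e^{tX}\circ S$, which is feasible by (7). It is within $N^bt^2$ of $\mathrm{id}+tS^*X$. ∎

Each use of these lemmas increases the exponents. They will be nested only a number of times that is bounded independently of $N$.

## B Synthesis of Nonlinear Mean Flows

### B.1 Carriers

**Lemma B.1.** *Let $B\ge N$ be a polynomial integer. There is a family of polynomially many scalar rules*

$$
\Gamma_L(\theta)=c(L)\,e^{\mathrm iK\cdot\theta}
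$$

*with the following properties. Each frequency $K$ is polynomial, is independent of $L$, and satisfies $|K|\ge B$. The field $\Gamma w$ is available for every constant vector $w$ of polynomial size. The total energy $\kappa(L)=\sum_\Gamma|\Gamma_L|^2$ satisfies (4).*

*Proof.* Set $\lambda=64NB^2$. For each ordered pair of independent $k,m\in\mathbb Z^d$ with $|k|,|m|\le N$, define

$$
u=\frac{|k|^2m-(k\cdot m)k}{|k|^2|m|^2-(k\cdot m)^2}.
$$

Then $k\cdot u=0$ and $m\cdot u=1$. The denominator is a positive integer, so $|u|$ is polynomial.

Write $L_k=re^{\mathrm i\psi}$, where $r=|\hat L(k)|$ and $\psi(\theta)=k\cdot\theta+\arg\hat L(k)$. The linear field $(\operatorname{Im}L_k)u$ is constant along its own trajectories, so its flow is $\theta\mapsto\theta+tr\sin\psi(\theta)\,u$. Let $S$ be this map at time $\lambda$. Both $S$ and $S^{-1}$ are tame, and they are feasible by Lemmas A.1 and A.2.

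Put $x=\lambda r$. Then

$$
(\partial S)^{-1}=I-x\cos\psi\;uk^{\mathsf T},\qquad L_m\circ S=L_m\,e^{\mathrm ix\sin\psi}.
$$

The Bessel expansion $e^{\mathrm ix\sin\psi}=\sum_{\nu\in\mathbb Z}J_\nu(x)e^{\mathrm i\nu\psi}$ and its derivative in $\psi$ give, for any vector $w'$,

$$
S^*(L_mw')=\sum_\nu J_\nu(x)\,e^{\mathrm i\nu\psi}L_m\,\big[w'-\nu(k\cdot w')u\big].
$$

For polynomial $w'$ this field is available by Lemma A.3(iv). Shifting $L$ shifts the field, and its terms have the distinct frequencies $K=m+\nu k$. By Lemma A.3(ii), each term with polynomial $|\nu|$ is available.

The choice $w'=w+\nu(k\cdot w)u$ makes the vector in square brackets equal to $w$. We may therefore take as carriers

$$
\Gamma=J_\nu(x)\,e^{\mathrm i\nu\psi}L_m,\qquad 2B\le|\nu|\le2N\lambda,
$$

over all pairs $k,m$. (When $r=0$ these vanish, so the choice of argument is immaterial.) Each has $|K|\ge|\nu|-N\ge B$.

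It remains to bound the energy. Parseval's identity gives

$$
\sum_\nu J_\nu(x)^2=1,\qquad\sum_\nu\nu^2J_\nu(x)^2=\frac{x^2}{2},\qquad\sum_m|\hat L(m)|^2\le N^2.
$$

The first and third relations yield the upper bound in (4).

For $L\in\mathcal L_N^\circ$, take the pair $k,m$ from the definition of that class. Then $64B^2\le x\le N\lambda$. By the second relation, the indices $|\nu|>2N\lambda$ contribute at most $1/8$ to $\sum J_\nu(x)^2$.

Landau's bound [11] states that $|J_\nu(x)|\le x^{-1/3}$ for all integers $\nu$ and all $x>0$. The indices $|\nu|<2B$ thus contribute at most $4Bx^{-2/3}\le1/4$. The retained indices carry more than half of the sum, and so $\kappa(L)\ge\frac12|\hat L(m)|^2\ge1/(2N^2)$. ∎

### B.2 Modulation and demodulation

**Lemma B.2.** *Let $P$ be a real scalar linear rule. Suppose that $P$ and its first two derivatives are bounded by $\Lambda$, with $1\le\Lambda\le B$. Let $\Gamma$ be a carrier from Lemma B.1, and let $\zeta\in\mathbb C^d$ be polynomial. There is an available field $E$ with*

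$$
\big|E-|\Gamma|^2e^{\mathrm iP}\zeta\big|\le C_d\,|\Gamma|^2\,|\zeta|\,\Lambda^2/B.
$$

*Proof.* Let $K$ be the frequency of $\Gamma$. Set $K^\dagger=K/|K|^2$, and let $\Pi=K^\dagger K^{\mathsf T}$ be the orthogonal projection onto $K$.

Let $\Phi_t$ be the flow of the linear field $PK^\dagger$. This field and its first two derivatives are bounded by $\delta=\Lambda/B\le1$. The variational equations give, for $|t|\le1$,

$$
|\Phi_t-\mathrm{id}|+|\partial\Phi_t-I|+|\partial^2\Phi_t|\le C_d\,\delta. \tag{8}
$$

They also show that the higher derivatives of $\Phi_t$ are polynomial. Hence $\Phi_1$ and $\Phi_{-1}$ are tame, and they are feasible by Lemma A.2.

Put $w=(I+\Pi)^{-1}\zeta$, so that $|w|\le|\zeta|$. Then $\Phi_1^*(\Gamma w)=\Gamma V$, where

$$
V=e^{\mathrm i\alpha}(\partial\Phi_1)^{-1}w,\qquad \alpha=K\cdot(\Phi_1-\mathrm{id})=\int_0^1P\circ\Phi_t\,dt.
$$

From (8) and the identity $(\partial\Phi_1)^{-1}=\partial\Phi_{-1}\circ\Phi_1$,

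$$
|V-e^{\mathrm iP}w|\le C_d\Lambda\delta|\zeta|,\qquad|\partial V|\le C_d\Lambda|\zeta|. \tag{9}
$$

Define $E=-\mathrm i\,[\,\overline\Gamma K^\dagger,\ \Gamma V\,]$. This field is available by Lemma A.3. Since $\partial\Gamma=\mathrm i\Gamma K^{\mathsf T}$ and $K\cdot K^\dagger=1$, direct differentiation gives

$$
E=|\Gamma|^2\big\{(I+\Pi)V-\mathrm i\,\partial V\,K^\dagger\big\}.
$$

The claim follows from (9), from $(I+\Pi)w=\zeta$, and from $|K^\dagger|\le1/B$. ∎

### B.3 Proof of Theorem 3.4

Let $\kappa_{\max}=N^2(2N+1)^d$ and $\eta=N^{-p}/(3\kappa_{\max})$. We approximate $\bar f_L$, uniformly over $L\in\mathcal L_N$, in three steps.

1. Replace the integral in (2) by an average over a regular grid of points $v$.
2. Replace $L$ by a Fejér mean $L^\flat$, which also takes values in $[-N,N]$.
3. For each grid point, extend $F(v,\cdot,\cdot)$ by reflection to a Lipschitz function of period $4N$ in each variable, and replace it by a Fejér mean.

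The Fejér mean of degree $n$ of a Lipschitz function has error $O(n^{-1}\log n)$ times the product of the period and the Lipschitz constant. So each step has error at most $\eta/3$, using a grid or a degree of polynomial size. The result is

$$
\Big|\bar f_L-\sum_{l=1}^Re^{\mathrm iP^l}\zeta^l\Big|\le\eta,\qquad P^l(\theta)=\tau_lL^\flat(\theta)+\tau_l'L^\flat(\theta+v_l).
$$

The integer $R$, the real numbers $\tau_l,\tau'_l$ and the complex vectors $\zeta^l$ are polynomial and independent of $L$. Each $P^l$ is a real linear rule. Let $\Lambda\ge1$ be a polynomial bound on all the $P^l$ and their first two derivatives.

Choose a polynomial integer $B\ge\max(N,\Lambda)$ with $C_d\Lambda^2\sum_l|\zeta^l|\le\eta B$. Apply Lemma B.2 to every pair $(P^l,\zeta^l)$ and every carrier, and let $Y$ be the real part of the sum of the resulting fields. By Lemma A.3(i), $Y$ is available. Moreover,

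$$
|Y_L-\kappa(L)\bar f_L|\le2\eta\,\kappa(L)\le\tfrac23N^{-p}.
$$

Let $b$ be the exponent in the definition of availability for $Y$. Choose $q\ge p$ so large that the definition applies and $N^{b-q/2}\le N^{-p}/3$ for all $N\ge2$. With $t=N^{-q}$, the words that realize $\mathrm{id}+tY$ realize $\mathrm{id}+t\kappa\bar f$ with error at most $tN^{-p}$. All exponents depend only on $c$, $p$ and $d$. ∎

## C Technical Proofs

### C.1 Sampling along a line

Fix $N\ge2$ and $0\le\beta\le N$. Define

$$
D=N^{2d+1},\qquad Q=N^{6d+4},\qquad\omega=2\pi(1,Q,\dots,Q^{d-1}),
$$

$$
G(\theta)=\int\min\big\{e^{\beta[L(\theta)-L(\theta+v)]},\,D\big\}\,dv.
$$

**Lemma C.1.** *There are an integer $p$ and a constant $C$, depending only on $d$, with the following property. Let $L\in\mathcal L_N$ and $1/(2N^2)\le\kappa\le N^2(2N+1)^d$. Let $t=N^{-q}$ for an integer $q\ge p$, and let $H=N^{4d+3}/t$. If*

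$$
|z_{l+1}-z_l-t\kappa G(z_l)\,\omega|\le2tN^{-p},\qquad0\le l<H, \tag{10}
$$

*then the empirical distribution of $z_1,\dots,z_H$ is within $C/N$ of $\pi_\beta$.*

*Proof.* Constants depend only on $d$.

*The speed.* On the ball of radius $N^{-2}$ about a minimizer we have $\beta(L-L^*)\le1$. Integrating over this ball gives

$$
G(\theta)\ge cN^{-2d}\min\{e^{\beta[L(\theta)-L^*]},D\}\ge cN^{-2d}.
$$

If $e^{\beta[L(\theta)-L^*]}\le D$, the truncation is inactive and $1/G(\theta)=p_\beta(\theta)$. Otherwise $0\le p_\beta(\theta)\le1/G(\theta)\le C/N$. Thus $|1/G-p_\beta|\le C/N$ everywhere.

Let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$, and set $f=\varphi/G$. Since $G$ is $O(N^{2d+3})$-Lipschitz,

$$
|f|\le CN^{2d},\qquad\operatorname{Lip}f\le CN^{6d+3}=CQ/N,\qquad\int f=\pi_\beta(\varphi)+O(1/N).
$$

*The line.* The curve $s\mapsto s\omega$ on $\mathbb T$ has period one. Partition $\mathbb T$ into $Q^d$ equal cubes. The first $d$ digits of $s\in[0,1)$ in base $Q$ are the indices of the cube that contains $s\omega$. The curve therefore spends equal time in every cube, and for every $z$,

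$$
\int_0^1f(z+s\omega)\,ds=\pi_\beta(\varphi)+O(1/N). \tag{11}
$$

*The iterates.* Let $s_l=t\kappa\sum_{i<l}G(z_i)$. For $s_l\le s\le s_{l+1}$, summing (10) gives

$$
|z_l-z_0-s\omega|\le2N^{4d+3-p}+N^{-p}\kappa D|\omega|.
$$

Choose $p=p(d)$ so that the right side is at most $1/Q$. Then

$$
t\kappa\sum_{l<H}\varphi(z_l)=\sum_{l<H}f(z_l)(s_{l+1}-s_l)=\int_0^{s_H}f(z_0+s\omega)\,ds+O(s_H/N).
$$

The lower bounds on $G$ and $\kappa$ give $s_H\ge cN^{2d+1}$. An incomplete period therefore contributes $O(N^{2d})=O(s_H/N)$ to the integral. By (11),

$$
t\kappa\sum_{l<H}\varphi(z_l)=s_H\,[\pi_\beta(\varphi)+O(1/N)].
$$

Divide by the same identity for $\varphi\equiv1$. This proves the claim for $z_0,\dots,z_{H-1}$ when $N$ exceeds a constant, and the claim is trivial otherwise. Shifting the index changes the average by at most $2/H$. ∎

### C.2 Proofs of Theorems 3.1 and 3.2

Apply Theorem 3.4 with $p$ from Lemma C.1 and

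$$
F(v,x,y)=\min\{e^{\beta(x-y)},D\}\,\omega.
$$

The size and Lipschitz constant of $F$ are polynomial, uniformly in $0\le\beta\le N$. We obtain a step $t$ and a cost $M$ such that, for $L\in\mathcal L_N^\circ$, one word produces one step of (10). Choose $C_1=C_1(d)\ge1$ with $M,H\le N^{C_1}$.

*Construction of the signal.* Set $\gamma=\min(\rho,1-\rho)/(6C_1)$. In epoch $j$ use

$$
N=\lceil2^{\gamma j}\rceil+1,\qquad\beta=\beta_j,\qquad\ell=\lceil NM\,2^{\rho(j+1)}/g\rceil.
$$

The gains in this epoch lie between $g2^{-\rho(j+1)}$ and $g2^{-\rho j}$. By the choice of $\gamma$, there is $j_0=j_0(d,g,\rho)$ such that

$$
g2^{-\rho j}\le1/M\quad\text{and}\quad H\ell\le2^j/N\qquad\text{for }j\ge j_0.
$$

Set $\xi_n=0$ before epoch $j_0$. Fill each later epoch with as many *episodes* as fit, where an episode consists of $H$ *slots* of $\ell$ steps each. Set $\xi_n=0$ on the remainder, which is at most a fraction $1/N$ of the epoch.

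At the start of each slot, play the word from Theorem 3.4 for the current gains and the shift $s=0$. Its total gain is at most $M$, so it occupies at most $\ell/N$ steps. Set $\xi_n=0$ for the rest of the slot. The iterate then stays fixed, even in the presence of noise.

*Theorem 3.1(i).* Suppose that $j\ge j_0$ and $N\ge N_0$. Within any episode, the iterates at the slot boundaries satisfy (10), whatever the starting point. All but a fraction $1/N$ of the iterates in a slot equal its final value. By Lemma C.1, the empirical distribution of each episode is within $C/N$ of $\pi_{\beta_j}$, and hence so is $\mu_j$.

For the remaining $j$, the quantity $N_02^{-\gamma j}$ is bounded below, and the trivial bound $\|\mu_j-\pi_{\beta_j}\|\le2$ suffices.

*Theorem 3.1(ii).* The disturbances $\Delta_n=-a_n\xi_nW_n$ are martingale differences. Over one word their second moments sum to $O(M2^{-\rho j})$. By Doob's inequality, the disturbance condition in Definition 3.3 fails for that word with probability $O(M^32^{-\rho j})$.

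Call an episode spoiled if the condition fails for any of its words. By Markov's inequality, the probability that more than a fraction $1/N$ of the episodes in epoch $j$ are spoiled is

$$
O(NHM^32^{-\rho j})=O(2^{-\rho j/6}).
$$

This is summable. By the Borel–Cantelli lemma, almost surely the spoiled fraction is at most $1/N$ for all large $j$. The argument for (i) applies to every unspoiled episode, since it places no condition on the starting point. ∎

*Theorem 3.2.* Use the constant gain $1/M$ and slots of length $NM^2$. The same word serves in every slot, so the signal is periodic. One episode takes $HNM^2\le N^{4C_1}$ steps, and the argument for (i) applies. ∎

### C.3 Proof of Corollary 4.1

Let $L\in\mathcal L_{N_0}^\circ$ and $\beta\ge1$. Integration over a ball of radius $1/(\beta N_0)$ about a minimizer shows that

$$
Z:=\int e^{-\beta(L-L^*)}\ge c(\beta N_0)^{-d}.
$$

Since $\pi_\beta(e^{\beta(L-L^*)})=1/Z$, Jensen's inequality gives $\pi_\beta(L)-L^*\le\beta^{-1}\log(1/Z)$. Theorem 3.1 now yields

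$$
\mu_j(L)-L^*=O\big((1+j)2^{-\gamma j}\big).
$$

The terms in (5) are nonnegative. Multiplying by $2^j$ and summing over the epochs with $2^j\le n$ therefore proves (5).

The probe is nonzero on at most a fraction $2^{-\gamma j}$ of epoch $j$, which gives the same bound at the measurement points.

Finally, suppose the minimizer in the box is unique. Outside any neighborhood of it, $L-L^*$ is bounded away from zero. By (5), the fraction of folded iterates outside the neighborhood vanishes. The box is bounded, so their average converges to the minimizer. ∎

### C.4 Proof of Theorem 4.2

Define

$$
\sigma(L)=|\hat L(\mathbf 1)|^{4d-2}\prod_{i=1}^d|\hat L(\mathbf e_i)|^4,\qquad\tilde L=\sigma(L)\,[L-\hat L(0)].
$$

In Definition 3.3, use the recursion (6). Replace $\mathcal L_N$ by the class of $L$ for which $L,\tilde L\in\mathcal L_N$ and $\nabla L$ is $N$-Lipschitz. This class is invariant under shifts. Lemmas A.2 and A.3 use only concatenation and shifts, so they remain valid. We must replace Lemma A.1 and the periods of rest.

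*Gradient fields.* Let $h$ be a real trigonometric polynomial with polynomial degree and coefficients, and with $|h|\le\Lambda$. Since $\int\nabla L=0$,

$$
t\int h(v)\nabla L(\theta+v)\,dv=-|t|\int[\Lambda-\operatorname{sign}(t)h(v)]\,\nabla L(\theta+v)\,dv.
$$

The weight in brackets is nonnegative. Discretizing and repeating probes as in Lemma A.1 shows that $\int h(v)\nabla L(\theta+v)\,dv$ is available. In particular, $L_kk$ is available for all polynomial $k$.

*Other directions.* Suppose that $Y=fw$ is available, where $f$ is a scalar rule of pure frequency $k$ and $w\in\mathbb Z^d$. For $m\in\{\mathbf e_1,\dots,\mathbf e_d,\mathbf 1\}$, set $A=L_mm$, $x=k\cdot m$ and $y=|m|^2$. Direct differentiation gives

$$
[\overline A,[A,Y]]=|\hat L(m)|^2f\,\{2y(m\cdot w)m-x(x+y)w\},
$$

$$
[A,[\overline A,Y]]=|\hat L(m)|^2f\,\{2y(m\cdot w)m-x(x-y)w\}.
$$

Multiply these by $y-x$ and $y+x$ respectively, and add. The result is $4y^2(m\cdot w)|\hat L(m)|^2fm$. Hence $|\hat L(m)|^2fm$ is available whenever $m\cdot w\ne0$.

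Start from $L_kk$ with $k\ne0$. Apply this operation with $m$ running through

$$
\mathbf e_{i_1},\ \mathbf 1,\ \mathbf e_{i_2},\ \mathbf 1,\ \dots,\ \mathbf 1,\ \mathbf e_{i_{2d}}.
$$

Choose the indices so that each of $1,\dots,d$ occurs twice, $k_{i_1}\ne0$, and $i_{2d}$ is any prescribed index $i$. After these $4d-1$ operations we obtain $\sigma(L)L_k\mathbf e_i$.

It follows that every linear field of $\tilde L$ is available. Appendix B uses the recursion only through Appendix A, and the map $L\mapsto\tilde L$ commutes with shifts. Theorem 3.4 therefore holds for (6), with $\kappa(\tilde L)\bar f_{\tilde L}$ in place of $\kappa(L)\bar f_L$.

*Rests.* In the construction of Section C.2, replace the zeros in each slot by repeated sweeps through a regular grid of $R^d$ probes, one probe per step.

A sweep has total gain $\tau=O(R^d2^{-\rho j})$, and its gains agree up to a factor $1+O(R^d2^{-j})$. The grid average of $\nabla L(\theta+\cdot\,)$ is $O(N/R)$. So a complete sweep moves the iterate by $O(\tau N^2[R^{-1}+R^d2^{-\rho j}])$, and a partial sweep moves it by $O(N\tau)$.

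A slot has total gain at most $3NM$. The displacement at any time during its rest is therefore

$$
O\big(N^3M\,[R^{-1}+R^d2^{-\rho j}]\big).
$$

Take $R$ to be a large power of $N$, and then decrease $\gamma$. For large $j$ the displacement is at most $tN^{-p}$, so (10) still holds at the slot boundaries.

Under the hypotheses of the theorem, $\sigma(L)>0$ and $\tilde L$ satisfies (A2). The proofs of Theorem 3.1(i) and Corollary 4.1 now give (5) for $\tilde L$. Dividing by $\sigma(L)$ gives it for $L$. ∎

### C.5 Proof of Proposition 4.3

(i) The map $\theta_0\mapsto\theta_n$ is continuous and differs from the identity by a bounded function. It is onto, by Brouwer's fixed point theorem.

(ii) We use the standard hidden-bump argument [18]. Let $L_0$ be the sum of the positive parts of the cosines of the first two coordinates. It vanishes on a cube of side $\pi$, and $\hat L_0(\mathbf e_1)=\hat L_0(\mathbf e_2)=1/4$.

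Run (1) on $L_0$ for $n$ steps. The cube contains a ball of radius $r=c_dn^{-1/d}\le1/8$ that avoids the $2n$ points $\theta_i$ and $\theta_i+\xi_i$ on $\mathbb T$. Subtract from $L_0$ the cone of height $r$ supported on this ball. The new objective lies in $\mathcal L_8^\circ$ and produces the same iterates. Its minimum is $-r$, while its values at these iterates are nonnegative.

(iii) Suppose that $b_L\not\equiv0$ for some $L$. After a translation, $b_L(0)\ne0$. Let $V$ be the distance to $0$ on $\mathbb T$, and let $c>\operatorname{Lip}L$. Both $L+cV$ and $cV$ have $0$ as their unique minimizer. By linearity, one of them has a mean vector field with value $b\ne0$ at the origin. Use that objective.

If the left side of (5) vanished, then $\theta_n\to0$ on $\mathbb T$ along a set of times of density one. Fix a small $\delta>0$ and set $n'=n+\lceil\delta/a_n\rceil$. The map $n\mapsto n'$ is injective and $n'/n\to1$. Hence both $n$ and $n'$ lie in this set for infinitely many $n$.

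Along these times, the hypothesis on the probing signal gives

$$
\theta_{n'}-\theta_n=\delta b+O(\del^2)+o(1)\quad\text{with }\del=\delta.
$$

For small $\delta$ the right side stays away from $2\pi\mathbb Z^d$. This contradicts the convergence of both $\theta_n$ and $\theta_{n'}$ to $0$ on $\mathbb T$. ∎
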